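# The size of norm-based robust efficient sets in bi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A norm-based robust solution stays efficient when small linear terms are added to the objectives. Many problems have no such solution. We therefore ask for the smallest set of feasible points that approximates, within $\varepsilon$, the efficient frontier of every perturbed problem. For two objectives, $n\ge 8$ variables, and bounded but otherwise arbitrary data, we prove that the worst-case size is $\varepsilon^{-1-3n/4+o(1)}$. This holds for every ordering cone with nonempty interior and every fixed perturbation radius. For convex problems with $p$ objectives and a compact feasible set, the sharp order is $\varepsilon^{-\min\{n,(n+p-1)/2\}}$.

## 1 Introduction

Robust vector optimization looks for decisions that remain good when the data change; see [10] for a survey. In the norm-based approach of Georgiev et al. [8], developed in [14, 17], a solution must stay efficient when the objective $f(x)$ is replaced by $f(x)+Cx$, for all small matrices $C$.

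Rahimi and Soleimani-damaneh [15] described these solutions through non-ascent directions. Their necessary condition shows how restrictive the notion is. In a smooth problem with $n$ variables and $p$ objectives, an interior point can be robust only if $p>n$. A decision maker will thus often have to prepare several solutions and choose among them once $C$ is known. Our question is how many are needed.

Three lines of earlier work are relevant. The first concerns representative sets of solutions. Papadimitriou and Yannakakis [12] studied approximate Pareto sets for a fixed problem, and Buchheim and Kurtz [4] studied prepared solutions for one uncertain objective. Crema [6] computes sets covering the frontiers of all scenarios of a bi-objective combinatorial problem.

The second is convex approximation. With one objective, only the convex hull of the graph of $f$ matters, and the answer has order $\varepsilon^{-n/2}$ [1, 3, 7]. With two objectives, efficient points can lie inside that hull, and this reduction fails. A grid gives $O(\varepsilon^{-n-1})$, and we know of no better published bound.

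The third is incidence geometry. Cohen, Pohoata and Zakharov [5] proved lower bounds for incidences between points in the plane and lines drawn through them. Pohoata [13] showed that their exponent is sharp.

We prove that the exponent for two objectives is exactly $1+3n/4$ when $n\ge8$. For convex bi-objective problems it is $(n+1)/2$. Thus nonconvexity costs nothing with one objective, but changes the coefficient of $n$ with two. The upper bound rests on a new incidence theorem for half-hyperplanes. Its proof uses the rescaling and high–low strategy of [5]. The additional difficulty is that the perturbations may concentrate along an unknown combination of the objectives, which can change with position and scale.

Section 2 gives the definitions. Section 3 states the main theorem, proves the lower bound, and reduces the upper bound to the incidence theorem. Sections 4 and 5 prove that theorem. Section 6 treats convex problems, and Section 7 concludes.

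## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Throughout, $K\subseteq\mathbb R^p$ is a closed, convex, pointed cone with nonempty interior, and $r>0$ is fixed. For $\Omega\subseteq\mathbb R^n$, $f:\Omega\to\mathbb R^p$ and a $p\times n$ matrix $C$, consider
$$\min\ f_C(x):=f(x)+Cx\quad\text{s.t.}\quad x\in\Omega .$$
A point $\bar x\in\Omega$ is efficient if no $x\in\Omega$ satisfies $f_C(x)-f_C(\bar x)\in-K\setminus\{0\}$. It is norm-based robust [14] if it stays efficient for all matrices near $C$.

**Definition 2.1.** A set $S\subseteq\Omega$ is a *norm-based robust $\varepsilon$-efficient set* if, for every $C$ with $\|C\|<r$ and every $x\in\Omega$, some $x'\in S$ satisfies
$$\operatorname{dist}\big(f_C(x')-f_C(x),\,-K\big)\le\varepsilon .$$
The least size of such a set is denoted by $N(\Omega,f;\varepsilon)$.

For $p=2$, let $N_n(\varepsilon)$ be the supremum of $N(\Omega,f;\varepsilon)$ over all subsets $\Omega$ of the unit ball and all $f$ with $|f|\le1$.

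Still for $p=2$, we record a decision, its value and a perturbation as a triple $P=(x,y,C)$. For an ordered pair of triples, put
$$u=u(P,P'):=y'-y+C(x'-x)\in\mathbb R^2 .$$
For a measure $\mu$ on triples, put
$$I_\mu(w,w'):=(\mu\times\mu)\{|u_1|\le w,\ u_2\le w'\}.$$
The symbol $\asymp$ means equality up to constant factors.

## 3 The Worst-Case Size

**Theorem 3.1.** *Let $p=2$ and $\eta>0$. For all sufficiently small $\varepsilon$:*

*(i) if $n\ge1$, then $N_n(\varepsilon)\ge\varepsilon^{-1-3n/4+\eta}$;*

*(ii) if $n\ge8$, then $N_n(\varepsilon)\le\varepsilon^{-1-3n/4-\eta}$.*

Part (ii) follows from the next result, which is proved in Section 5.

**Theorem 3.2.** *Let $n\ge8$ and $\eta>0$. For all sufficiently small $\varepsilon$, every finitely supported probability measure $\mu$ on $\{|x|,|y|,\|C\|\le1\}$ satisfies*
$$I_\mu(\varepsilon,\varepsilon)\ge\varepsilon^{1+3n/4+\eta}.$$

**Proof of Theorem 3.1.** Fixed linear changes of the objectives and fixed rescalings affect only constants. We may therefore take $K=\{u:|u_1|\le u_2\}$ and allow any fixed bounds on the data and on $C$.

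(i) We place, on each facet of a polyhedral paraboloid, a higher-dimensional version of the number field construction of Pohoata [13].

Fix a totally real field of degree $k\ge2$, embedded in $\mathbb R$. For large $M$, set $\sigma=M^{-2k}$. Choose:

- a point $m\in\sigma\mathbb Z^n\cap[0,1]^n$;
- a vector $\xi$ of $n$ integers of the field, with all conjugates bounded by $M$;
- an integer $q$ of the field with trace zero and all conjugates bounded by $M^2$;
- an ordinary integer $j\in[0,1/\sigma]$.

Counting lattice points, the number of choices is
$$\asymp\sigma^{-n}M^{kn}M^{2(k-1)}\sigma^{-1}=\sigma^{-3n/2-2+1/k}.$$
For each choice define
$$x=m+\frac{\sigma\xi}{10M},\qquad y_1=\sigma\Big(\frac{\xi^T\xi+q}{M^2}+(4n+3)j\Big),\qquad y_2=|m|^2+2m^T(x-m),$$
and let $C$ have rows $-20\xi^T/M$ and $-2m^T$. These data are bounded independently of $M$.

Consider two different choices. If $m\ne m'$, then
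$$u_2=|m'-m|^2+2(m'-m)^T(x'-m')\ge\tfrac45\sigma^2 .$$
If $m=m'$, then $u_2=0$ and
$$u_1=\sigma\big(M^{-2}\vartheta+(4n+3)(j'-j)\big),\qquad \vartheta=\sum_i(\xi_i'-\xi_i)^2+q'-q .$$
All conjugates of $\vartheta$ are bounded by $(4n+2)M^2$. Hence $|u_1|\ge\sigma$ when $j\ne j'$. When $j=j'$, we have $\vartheta\ne0$: its trace is positive if $\xi\ne\xi'$, and otherwise it equals $q'-q$. The product of its conjugates is then a nonzero integer, which gives $|u_1|\ge(4n+2)^{1-k}\sigma^2$.

In every case $\operatorname{dist}(u,-K)\ge c\sigma^2$, with $c>0$ independent of $M$. Move the points $x$ slightly to make them distinct. Let $\Omega$ be their set, and put $f(x)=y$. For $\varepsilon=c\sigma^2/2$, no point can represent another one under the latter's perturbation. So $N(\Omega,f;\varepsilon)=|\Omega|$. Taking $k$ large proves (i).

(ii) Choose an $\varepsilon$-net in $\{(x,f(x),C):x\in\Omega,\ \|C\|<r\}$. Its size is polynomial in $1/\varepsilon$. Say that $P'$ covers $P$ if $|u_1|\le\varepsilon$ and $u_2\le\varepsilon$. This implies $\operatorname{dist}(u,-K)\le2\varepsilon$.

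Apply Theorem 3.2 to the uniform measure on the uncovered triples. Some $P'$ covers a fraction at least $\varepsilon^{1+3n/4+\eta}$ of them. Add $x'$ to $S$ and repeat. After $O(\varepsilon^{-1-3n/4-\eta}\log(1/\varepsilon))$ steps, $S$ is a robust $O(\varepsilon)$-efficient set. Since $\eta$ is arbitrary, (ii) follows. ∎

## 4 Spread Configurations

In this section and the next, $n$ is fixed and all objects depend on a sequence $\delta\to0$. We pass to subsequences freely. All lengths lie between fixed powers of $\delta$. We write $X\lesssim Y$ for $X\le\delta^{-o(1)}Y$, and call a term *negligible* if it is $O(\delta^A)$ for every $A$. These conventions are unchanged when $\delta$ is replaced by a fixed positive power of $\delta$. Uniformity over a family of sets is obtained by considering its worst member for each $\delta$.

A *configuration* is a finitely supported probability measure on triples with $|x|,|y_1|,\|C\|\le1$ and $\log(2+|y_2|)\lesssim1$.

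Let $0<\rho\le1$, and let
$$T=\begin{pmatrix}h&0\\ s&t\end{pmatrix},\qquad h,t>0,$$
have operator norm at most one. It maps the unit disc onto an ellipse $E$ with semi-axes $a\ge b$. Here $ab=ht$, and $h$ is the half-width of $E$ in the first coordinate. If the minor axis has unit direction $\lambda$, then $h\asymp\max\{a|\lambda_2|,b\}$.

The *box* with centre $P_0$, radius $\rho$ and ellipse $E$ is the set where $|\tilde x|,|\tilde y_1|,\|\tilde C\|\le1$, with
$$\tilde x=\frac{x-x_0}{\rho},\qquad \tilde y=(\rho T)^{-1}u(P_0,P),\qquad \tilde C=T^{-1}(C-C_0).$$
No restriction is put on $\tilde y_2$. The *zoom* of a subset of the box is its normalized measure in these coordinates. Direct substitution gives
$$u=\rho T\tilde u. \tag{1}$$

We use the identity
$$u(P,P'')=u(P,P')+u(P',P'')+(C-C')(x''-x'). \tag{2}$$
It shows that any point of a box can serve as its centre, up to constant enlargement. It also shows that a box lies in a constant enlargement of any box that it meets and that has a larger radius and ellipse.

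Replacing the condition $|u_1(P_0,P)|\le\rho h$ by $|u_1(P_0,P)|\le W$, where $W\ge\rho h$, gives a *long box* of width $W$. It is covered by $O(W/\rho h)$ boxes.

For fixed $\rho$ and $T$, we partition the triples into *tiles*. Use grids for $x/\rho$ and $T^{-1}C$, and then a grid for $(y+C_0x)_1/\rho h$, where $C_0$ is the centre of the chosen cell. Each tile lies in a box, and each constant enlargement of a box meets $O(1)$ tiles.

For $\alpha,\beta>0$, the *weight* of a box is
$$\omega(B)=\omega_{\alpha,\beta}(B):=\rho^{1+\alpha}\,h\,a^2\,(ab)^\beta .$$
A box with data $(\rho',T')$ in zoomed coordinates has data $(\rho\rho',TT')$ in the original ones. Its weight there is at most the product of the two weights.

**Definition 4.1.** A configuration is *$(\alpha,\beta)$-spread down to $\delta$, with constant $H\ge1$*, if $\mu(B)\lesssim H\omega(B)$ for all boxes with $\rho b\ge\delta$. When $H$ is not mentioned, it equals one.

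We also need a one-row variant. A configuration is *flat* if the second row of $C$ vanishes and distinct values of $y_2$ differ by at least one. For flat configurations we use only boxes with $T=\operatorname{diag}(h,1)$ and with second row of $C_0$ zero. Any configuration $\mu$ has a *flattening* $\mu^\flat$, obtained by setting the second row to zero and rounding $y_2$ down. For $w<1$,
$$I_{\mu^\flat}(w,w)\le I_\mu(w,3). \tag{3}$$

The first lemma uses Minty's parametrization of monotone sets [11].

**Lemma 4.2.** *There is $c_n>0$ with the following property. Let $\lambda$ be a unit vector and $w\le1$. If a configuration gives mass at most $c_nw^n$ to every set $\{|x-x_0|\le w,\ |(C-C_0)^T\lambda|\le w\}$, then $(\mu\times\mu)\{\lambda^Tu\le0\}\ge c_nw^n/2$.*

**Proof.** Put $v=C^T\lambda$, and let $\Delta$ denote differences within a pair. For suitable $c_n$, the pairs with $|\Delta x-\Delta v|\le w$ have mass at least $2c_nw^n$. If $\lambda^Tu>0$ in both orders, adding the two inequalities gives $\Delta v^T\Delta x<0$. For the pairs just considered, this forces $|\Delta x|,|\Delta v|\le w$. Such pairs have mass at most $c_nw^n$. The claim follows by symmetry. ∎

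The next lemma lets us sum over the directions of the ellipses without loss. It is the reason for the factor $a^2$ in the weight. The proof is a two-ends argument in the sense of Wolff [16].

**Lemma 4.3.** *Fix $\rho,a,b$, and put $\theta=b/a$. Let $\Theta$ be an arc of length $\phi\in[\theta,\nu]$ on which $\max\{|\lambda_2|,\theta\}\asymp\nu$. Suppose that a finite measure satisfies $\mu(B)\lesssim H\omega(B)$ for all boxes of radius $\rho$, minor direction in $\Theta$, and semi-axes $a'\le a$, $b'\ge b$ with $b'/a'\le\phi$. Then*
$$\sum_M\mu(M)^2\lesssim H\omega_0|\mu| .$$
*Here $M$ runs over the tiles with data $\rho,a,b$ and minor direction in a $\theta$-separated subset of $\Theta$, and $\omega_0$ is their common weight up to constants.*

**Proof.** Tiles of mass below $\theta H\omega_0$ are harmless, since each point lies in $O(1/\theta)$ tiles. It therefore suffices to treat the tiles with mass in one interval $[m,2m)$. Let $\Sigma$ be the sum of their masses.

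Fix $\eta>0$. For a dyadic subarc $J$ of length at least $\theta$, let $k_J(P)$ count those tiles that contain $P$ and have direction in $J$. Choose $J(P)$ to maximize $k_J(P)|J|^{-\eta}$. By pigeonholing, there is a set $X$ on which $|J(P)|=\varphi$ and $k_{J(P)}(P)\asymp k$, such that
$$\Sigma\lesssim\theta^{-\eta}k\mu(X),\qquad k=O(\varphi/\theta).$$

Assign $P\in X$ to the tile $Q\ni P$ with radius $\rho$, semi-axes $a,a\varphi$, and direction at the midpoint of $J(P)$. Let $X_Q$ be the set assigned to $Q$. Let $n_Q$ count our tiles that meet $Q$ and have direction in the same arc. Then $\sum_Qn_Q=O(\Sigma/m)$. Hence some $Q$ with $\mu(X_Q)>0$ satisfies
$$n_Q\lesssim\theta^{-\eta}k\mu(X_Q)/m .$$
By hypothesis, $\mu(X_Q)\lesssim H\omega_0(\varphi/\theta)^\beta$.

By the choice of $J(P)$, either $\varphi\asymp\theta$, or at least half of the pairs of tiles counted at $P$ make an angle $\asymp\varphi$. In both cases, these pairs intersect in a long box with semi-axes $O(a\theta/\varphi)$, $O(b)$ and width $O(\rho\nu a)$. Counting pairs gives
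$$k^2\mu(X_Q)\lesssim n_Q^2\,H\omega_0(\theta/\varphi)^{2+\beta}.$$
It follows that $m\lesssim\theta^{-\eta}H\omega_0\,\theta/\varphi$. Thus $m\Sigma\lesssim\theta^{-2\eta}H\omega_0|\mu|$, and $\eta$ is arbitrary. ∎

We next recall the high–low estimate [5, 9], with a proof that we shall reuse.

**Lemma 4.4.** *Let $x,y_1,C$ be bounded on the support of a measure $\mu$. For complex measures $\sigma,\sigma'$ dominated by $\mu$, with total masses $|\sigma|,|\sigma'|$, put*
$$\Phi(\zeta)=\iint e^{-i\zeta^Tu(P,P')}\,d\sigma(P)\,d\sigma'(P').$$
*For $R\ge1$, let $m_1$ and $m_2$ be the largest $\mu$-masses of boxes with data $(1/R,\mathrm{Id})$ and $(1,\operatorname{diag}(1/R,1))$. Then*
$$\int_{R\le|\zeta_1|\le2R}|\Phi(\zeta_1,0)|\,d\zeta_1\lesssim\big(|\sigma||\sigma'|R^{n+2}m_1m_2\big)^{1/2}.$$

**Proof.** Choose an even $\chi\in C_c^\infty(\mathbb R^n)$ with $\hat\chi\ge1$ on the range of $x$. Put $z=y+Cx$. Then $\Phi(\zeta)=\int\mathcal F\mathcal G\,d\xi$, where
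$$\mathcal F(\xi,\zeta)=\int \frac{e^{-i(\xi^Tx'+\zeta^Ty')}}{\hat\chi(x')}\,d\sigma',\qquad \mathcal G(\xi,\zeta)=\int e^{i\zeta^Tz}\chi(\xi-C^T\zeta)\,d\sigma .$$
Only $|\xi|=O(R)$ contributes when $|\zeta|\asymp R$.

Majorize the indicator of a rectangle $Q$ by a function whose Fourier transform is supported in the dual rectangle $Q^*$. Expanding the square gives
$$\int_Q|\mathcal F|^2\lesssim\operatorname{vol}(Q)\,|\sigma'|\max_v\mu\{(x,y)\in v+Q^*\}. \tag{4}$$
The same holds on $\zeta_2=0$, with $y_2$ omitted.

For a unit vector $\lambda$, insert a smooth cutoff in $\tau$, expand the square, and integrate by parts twice in $\tau$. This gives
$$\int_R^{2R}\!\!\int|\mathcal G(\xi,\tau\lambda)|^2d\xi\,d\tau\lesssim R\iint\frac{\mathbf 1\{|\Delta C^T\lambda|=O(1/R)\}}{(1+R|\lambda^T\Delta z|)^2}\,d|\sigma|\,d|\sigma| . \tag{5}$$
On $\zeta_2=0$, these bounds become $R^{n+1}|\sigma'|m_1$ and $R|\sigma|m_2$. Apply the Cauchy–Schwarz inequality. ∎

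Fix a random vector $Z\in\mathbb R^2$ with a Schwartz density whose Fourier transform is supported in the unit disc. This density is analytic, hence positive almost everywhere. Choose $\Lambda=\delta^{-o(1)}$ so that its tails beyond $\Lambda$ are negligible.

Let $\mathcal D$ be a centred ellipse with minor semi-axis $R_0\ge1$. A *sector* of $\mathcal D$ consists of $R\ge1$ and an arc $\Theta$ of length $\phi$ such that, for some $\nu$,
$$R\Theta\subseteq O(1)\mathcal D,\qquad \max\{|\lambda_2|,1/R\}\asymp\nu\ \text{ on }\Theta,\qquad \phi\asymp\min\{\nu,R_0/R\}.$$
The ellipse is covered by the unit disc and $\lesssim1$ sets $[R,2R]\Theta$ of this kind.

**Lemma 4.5.** *Let $\alpha+\beta\ge n+2\gamma$, where $0<\gamma\le1$, and let $H\ge1$. Suppose that for each sector there is $L>0$ such that the configuration $\mu$ satisfies:*

*(a) $\mu\{|x-x_0|\le1/R,\ |y_1-y_0|\le W\}\lesssim HL\,WR^{-\alpha}$ for all $x_0,y_0$, where $W=\nu/(R\phi)$;*

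*(b) $\mu(B)\lesssim HL^{-1}\omega(B)$ for all boxes of radius one with minor direction in $\Theta$, $b\ge1/R$ and $b/a\le\phi$.*

*Let $S$ be a matrix of operator norm at most one such that the characteristic function of $SZ$ is supported in $\mathcal D$. Let $g$ be the density of $u+SZ$, with $P,P',Z$ independent, and put*
$$F(v)=\int_{-\infty}^{v_2}g(v_1,\tau)\,d\tau .$$
*Then $|F(v)-F(0)|\lesssim H|v|^\gamma$ for $|v|\le2$, up to a negligible term.*

**Proof.** We show that, up to a negligible term, $F$ agrees on this disc with a Fourier integral whose part at frequencies $\asymp R$ has total variation $\lesssim HR^{-\gamma}$. Summing against $\min\{1,R|v|\}$ then proves the lemma. Frequencies below one are trivial.

Split $\mu=\sum_j\mu_j$ according to $j=\lfloor y_2\rfloor$. Pairs with $j'-j>2\Lambda$ contribute negligibly.

Pairs with $j'-j<-2\Lambda$ contribute the density of $u_1+(SZ)_1$. On the range of indices that occur, the indicator of this inequality is an integral of characters $e^{i\tau(j'-j)}$ against a Dirichlet kernel. That kernel has $L^1$ norm $\lesssim1$. Lemma 4.4, together with (a) and (b) for $\nu=1/R$, gives the required bound $HR^{-\gamma}$.

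For the remaining pairs, we may start the integral defining $F$ at $v_2-4\Lambda$. The resulting Fourier multiplier is $\lesssim1/(\nu R)$ on a sector. Take $\sigma=\mu_j$ and $\sigma'=\mu_{j'}$. The sector lies in an $O(R)\times O(R\phi)$ rectangle, whose dual has width $O(W)$ in the first coordinate. By (4) and (a),
$$\iint|\mathcal F|^2\lesssim HL\,\nu R^{n+1-\alpha}|\mu_{j'}| .$$

On the support of $\mu_j$, differences $\Delta z$ are bounded. Hence $1+|\Delta z_1|/\nu=O(1+R|\lambda^T\Delta z|)$. The double integral in (5) is therefore $O(\sum_M\mu_j(M)^2)$, where $M$ runs over the tiles with radius one, semi-axes $1,1/R$ and direction $\lambda$. Integrating in polar coordinates and applying Lemma 4.3 with (b), we get
$$\iint|\mathcal G|^2\lesssim HL^{-1}\nu R^{1-\beta}|\mu_j| .$$
So the sector contributes $\lesssim HR^{-\gamma}(|\mu_j||\mu_{j'}|)^{1/2}$. The sum over $|j-j'|\le2\Lambda$ is $\lesssim HR^{-\gamma}$. ∎

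**Corollary 4.6.** *Let $\mu$ be a general or flat configuration, $(\alpha,\beta)$-spread down to $\delta$ with constant $H$. Let $\alpha+\beta\ge n+2\gamma$, where $0<\gamma\le1$. For $\delta\le w,w'\le1/2$,*
$$\frac{I_\mu(w,w')}{w}\lesssim\frac{I_\mu(\delta,\delta)}{\delta}+H\max\{w,w'\}^\gamma .$$

**Proof.** In the general case, apply Lemma 4.5 with $S=(\delta/\Lambda)\mathrm{Id}$ and $L=1$. Up to a negligible term, $F(0)\lesssim I_\mu(\delta,\delta)/\delta$. Also,
$$\int_{-2w}^{2w}F(v_1,2w')\,dv_1\ge I_\mu(w,w')/2.$$
In the flat case, $u_2\le w'$ means $j'\le j$. Replace $F$ by the density of $u_1+(SZ)_1$ on these pairs. The Dirichlet kernel argument gives the same continuity estimate. ∎

## 5 The Incidence Theorem

We first treat spread configurations. For $n=1$ and constant $y_2$, the flat case below is essentially [5, Theorem 1.9].

**Proposition 5.1.** *If a general or flat configuration is $(\alpha,\beta)$-spread down to $\delta$, with $\alpha+\beta>n$, then $I_\mu(\delta,\delta)\gtrsim\delta$.*

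The statement implies the following stable form:

(∗) For each $c>0$ there is $\eta>0$ such that, if $\alpha,\beta\le n$ and $\alpha+\beta\ge n+c$, then spreading with constant $\delta^{-\eta}$ implies $I_\mu(\delta,\delta)\gtrsim\delta^{1+c}$.

Indeed, a diagonal sequence of counterexamples with $\eta\to0$ would contradict the proposition.

**Proof.** We run the argument first for flat configurations and then for general ones. The second run uses (∗) for flat configurations. The aim is to find a zoom with many pairs at one coarse scale, contrary to Corollary 4.6.

*Step 1: extremal exponents.* Suppose that the statement fails. For some $c\in(0,1/8)$, there is a counterexample with $\alpha+\beta\ge n+8c$ and $I_\mu(\delta,\delta)\lesssim\delta^{1+2c}$.

Let $\mathcal E$ be the set of exponent pairs of spread configurations, of the kind under consideration, that satisfy $I_\mu(\delta,\delta)\lesssim\delta^{1+c'}$ for some $c'>c$. Covering the support by the two kinds of boxes in Lemma 4.4 shows that $\mathcal E\subseteq(0,n]^2$. In its closure, choose $(\alpha_*,\beta_*)$ to maximize first $\alpha+\beta$ and then $\beta$.

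Choose $\eta_1>0$ small in terms of $n$ and $c$. The point $(\alpha_*-\eta_1,\beta_*+\eta_1)$ has distance greater than $2\eta_2$ from $\mathcal E$, in the maximum norm, for some $\eta_2\in(0,\eta_1)$. Put $\eta_3=c\eta_1\eta_2/100$. Take $(\alpha,\beta)\in\mathcal E$ within $\eta_3^2/2$ of $(\alpha_*,\beta_*)$. Then neither of the pairs
$$(\alpha-\eta_1-\eta_2,\ \beta+\eta_1-\eta_2),\qquad(\alpha+\eta_3+\eta_3^2,\ \beta-\eta_3+\eta_3^2) \tag{6}$$
belongs to $\mathcal E$.

Fix $\mu$ and $c'\in(c,2c]$ corresponding to $(\alpha,\beta)$, and fix $c''\in(c,c')$. Finally, choose $\tau>0$ sufficiently small. Constants in exponents written $O(\cdot)$ will depend only on $n$ and $c$.

Corollary 4.6 gives $I_\mu(2\delta^{1/2},2\delta^{1/2})\lesssim\delta^{(1+c')/2}$. Every set that we zoom below has mass $\gtrsim\delta^{O(\tau)}$. By (1), its zoom satisfies
$$I_{\tilde\mu}(\delta^{1/2},\delta^{1/2})\lesssim\delta^{(1+c'')/2}. \tag{7}$$

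*Step 2: decomposition into heavy pieces.* For a box, write $\rho=\delta^{d_1}$ and $ab=\delta^{d_2}$. Call $d=d_1+d_2$ its depth.

Let $(\alpha',\beta')$ be a pair in (6), at distance $\eta\le c/2$ from $(\alpha,\beta)$. Let $\tau'\in[\tau,2\tau]$ and $\mu(X)\gtrsim1$. We claim that $X$ contains disjoint pieces of total mass $\gtrsim1$ with the following properties:

- each piece lies in a box $B$ and has mass $\gtrsim\omega_{\alpha',\beta'}(B)$;
- these boxes have the same $\rho,h,a,b$ up to factors of two;
- their limiting depth lies in $[\tau',(1+2\eta/c)\tau']$.

Let $Y\subseteq X$ carry at least half of its mass. Among boxes with $\rho b\ge\delta$, maximize, within a factor of two,
$$\frac{\mu(B\cap Y)}{\omega_{\alpha',\beta'}(B)}\,\delta^{c(d-\tau')_+}.$$
Comparison with the unit box gives the lower bound on the mass. Since $\mu$ is spread, it also gives $c(d-\tau')_+\le\eta d+o(1)$. This is the upper bound on the depth.

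By maximality, the zoom of $B\cap Y$ is $(\alpha'-c,\beta'-c)$-spread down to $\delta^{1/2}$. These exponents sum to at least $n+4c$. Suppose that $d\le\tau'-2\ell$ for a fixed $\ell>0$. Then the zoom is also $(\alpha',\beta')$-spread down to $\delta^\ell$. Corollary 4.6 and (7) give
$$I_{\tilde\mu}(\delta^\ell,\delta^\ell)\lesssim\delta^{\ell(1+c'')}.$$
Hence $(\alpha',\beta')\in\mathcal E$, a contradiction. This proves the lower bound on the depth.

Remove such pieces until half of $X$ is exhausted, and pigeonhole the four lengths. The claim follows. The directions of the ellipses may differ from piece to piece.

*Step 3: two decompositions.* Apply Step 2 to the whole support, with the first pair in (6) and $\tau'=\tau$. Denote the pieces by $B$. Apply it to their union, with the second pair and $\tau'=d_B$. Denote these pieces by $A$. Subscripts refer to the associated boxes, and exponents are replaced by their limits.

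Put $v=d_2-d_1$. Comparing the masses of the pieces with the spreading bound gives
$$\eta_1v_B\ge\eta_2d_B,\qquad v_A\le\eta_3d_A .$$
Also $d_B\le d_A\le(1+4\eta_3/c)d_B$. By the choice of $\eta_3$, it follows that
$$d_{1,A}-d_{1,B}\ge v_B/3,\qquad d_{2,B}-d_{2,A}\ge v_B/3.$$
Set $\ell=v_B/7>0$ and $e=7\eta_1\ell$. For small $\delta$,
$$\frac{\rho_A}{\rho_B}\le\delta^{2\ell},\qquad \frac{a_Bb_B}{a_Ab_A}\le\delta^{2\ell},\qquad \mu(A)\gtrsim\delta^e\omega_A,\qquad \mu(B)\gtrsim\delta^e\omega_B, \tag{8}$$
where the weights use $(\alpha,\beta)$. Thus the pieces $A$ are finer in $x$, while the pieces $B$ have ellipses of smaller area.

*Step 4: a heavy common tile.* For $P\in A\cap B$, the convex hull of $E_A\cup E_B$ is comparable to an ellipse with dyadic semi-axes $a,b$ and direction in a fixed $b/a$-net. Keep a set of mass $\gtrsim1$ on which $a$, $b$ and the dyadic size of $h$ are constant. Then
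$$a\asymp\max\{a_A,a_B\},\qquad h\asymp\max\{h_A,h_B\}.$$
Assign $P$ to the tile $M\ni P$ with this ellipse and radius $\rho_B$. Let $Y_M$ be the set assigned to $M$, and let $\omega_0$ be the common weight of these tiles.

Of the two families of pieces, one has major semi-axis $\asymp a$. Let $U_M$ be the union of its pieces that meet $Y_M$. Define $V_M$ in the same way from the other family. Both sets lie in a constant enlargement of $M$.

A piece of the first family determines the direction of $M$ up to $O(1)$ choices. There are $O(h/b)$ directions in all. Together with Lemma 4.3, these facts give
$$\sum_M\mu(U_M)\lesssim1,\qquad\sum_M\mu(V_M)\lesssim h/b,\qquad\sum_M\mu(V_M)^2\lesssim\omega_0 .$$
In the flat case there is only one direction, and these bounds are immediate.

By averaging, we can choose $M$ so that $Y=Y_M$ has positive mass and, with $m=\mu(Y)/\omega_0$ and $k=\mu(V_M)/\mu(Y)\ge1$,
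$$\mu(U_M)\lesssim\mu(Y),\qquad k\lesssim h/b,\qquad k^2m\lesssim1. \tag{9}$$
We claim that $m\gtrsim\delta^{O(e)}$.

Use the coordinates of $M$ and the measure $\mu'=\mu/\omega_0$. Put
$$\tilde\rho=\rho_A/\rho_B,\qquad\tilde h=h_B/h,\qquad W=\max\{\tilde\rho,\tilde h\}.$$
Let $A\cap B$ meet $Y$. By simultaneous diagonalization, $E_A\cap E_B$ has area $\asymp a_Ab_Aa_Bb_B/(ab)$. Its diameter is $O(a_Aa_B/a)$. The set $A\cap B$ lies in a corresponding long box with radius $O(\rho_A)$ and width $O(\min\{\rho_Ah_A,\rho_Bh_B\})$. The spreading bound and (8) therefore give
$$\mu'(A\cap B)\lesssim\delta^{-2e}W^{-1}\mu'(A)\mu'(B). \tag{10}$$

By (2), every pair in $B\times A$ has $|u_1|=O(W)$ in the present coordinates. Sum (10), and majorize this interval by a band-limited function. We obtain
$$m\lesssim\delta^{-2e}\int_{|\zeta_1|\le1/W}|\Phi(\zeta_1,0)|\,d\zeta_1 .$$
Here $\Phi$ is formed from the restrictions of $\mu'$ to the two unions of pieces. The product of their masses is $\lesssim km^2$.

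We may assume $m\le1$. By (9), the frequencies below $m^{-1/4}$ contribute $\lesssim m^{5/4}$ to the integral. For larger $R$, use Lemma 4.4. The matrix $T_M\operatorname{diag}(1/R,1)$ has norm at most $a(1/R+b/h)$, so
$$m_1\lesssim R^{-1-\alpha},\qquad m_2\lesssim R^{-1-\beta}(1/R+1/k)^2 .$$
Since $R\ge m^{-1/4}\gtrsim k^{1/2}$, these frequencies contribute
$$\lesssim mk^{1/2}(1/R+1/k)R^{-2c}\lesssim m^{1+c/2}.$$
Thus $1\lesssim\delta^{-2e}m^{c/2}$, which proves the claim.

*Step 5: many coarse pairs.* Let $\tilde\mu$ be the zoom of $Y$. It is spread down to $\delta^{1/2}$ with constant $\delta^{-O(e)}$.

In each family, the pieces meeting $Y$ have total $\mu'$-mass $\lesssim1$. Discarding at most half of $\tilde\mu$, we may keep only pieces $A$ with $\tilde\mu(A)\gtrsim\mu'(A)$. In each of them keep the upper half: the points $P'$ for which at least half of the $\tilde\mu$-mass of $A$ satisfies $y_2\le y_2'$.

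Let $B'$ be the part of $B$ that remains. Keep only those $B'$ with $\tilde\mu(B')\gtrsim\mu'(B)$, retaining total mass at least $1/8$. The zoom of each $B'$ into its own box is spread down to $\delta^{1/2}$ with constant $\delta^{-O(e)}$. Moreover, (10) becomes
$$\tilde\mu(A\cap B')\lesssim\delta^{-O(e)}W^{-1}\tilde\mu(A)\tilde\mu(B'). \tag{11}$$

In the coordinates of $M$, the matrix of $B$ has bounded entries $\tilde h,\tilde s,\tilde t$. By (8), $\tilde h\tilde t=O(\delta^{2\ell})$. We find a fraction $q$ of the pairs in $B'\times B'$ satisfying
$$|u_1|=O(w),\qquad u_2\le O(\delta^\ell). \tag{12}$$

- If $\tilde h\le\delta^\ell$, take $w=W$. The first condition always holds. Lemma 4.2, applied in the zoom of $B'$ with $\lambda$ parallel to $(\tilde s,\tilde t)$, gives $q\gtrsim\delta^{O(e)}$. For flat configurations this is the only case, and $q\ge1/2$ by symmetry.
- If $\tilde h>\delta^\ell$, then $\tilde t=O(\delta^\ell)$. Take $w=\tilde h\delta^\ell$. Apply (∗), at scale $\delta^\ell$, to the flattening of the zoom of $B'$. This is allowed because $e/\ell=7\eta_1$ is small. By (1) and (3), $q\gtrsim\delta^{\ell+c\ell}$.

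In both cases $\tilde\rho\le w=O(\delta^\ell)$ and $Wq/w\gtrsim\delta^{c\ell+O(e)}$.

Suppose that $(P,P')$ satisfies (12), with $P'\in A\cap B'$. Replace $P'$ by any $P''\in A\cap Y$ with $y_2''\le y_2'$. This changes $u_1$ by $O(\tilde\rho)$ and increases $u_2$ by at most $O(\tilde\rho)$, so (12) persists. Such points $P''$ carry half of $\tilde\mu(A)$.

For fixed $P\in B'$, sum (11) over the pieces $A$ containing such a $P'$. Integrate over $P$, divide by $\tilde\mu(B')$, and sum over $B'$. The result is
$$w^{-1}I_{\tilde\mu}\big(O(w),O(\delta^\ell)\big)\gtrsim\delta^{c\ell+O(e)} .$$
Corollary 4.6 and (7) bound the left side by $\delta^{2c\ell-O(e)}$. Since $e=7\eta_1\ell$ and $\eta_1$ is small, this is a contradiction. ∎

We now remove the spreading assumption.

**Proof of Theorem 3.2.** Fix $\kappa>n/4$ and $\eta>0$. Since $n\ge8$, we have $\kappa>2$. It suffices to prove that every sequence of measures satisfies
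$$I_\mu(\delta^{1-\eta},\delta^{1-\eta})\gtrsim\delta^{1+3\kappa}. \tag{13}$$

For boxes with $\rho b\ge\delta$, put
$$\varpi(B)=\rho h\,(\rho a)^{2\kappa}(\rho b)^\kappa .$$
Given $Y$ with $\mu(Y)\ge1/2$, choose $B$ to maximize $\mu(B\cap Y)/\varpi(B)$ within a factor of two. Then $\mu(B\cap Y)\ge\varpi(B)/4$. Write
$$R_0=\rho b/\delta,\qquad R_1=\rho h/\delta,\qquad R_2=\rho a/\delta,$$
so that $1\le R_0\le R_1\le R_2$.

We shall show that a fraction $\gtrsim1/R_1$ of the pairs in $B\cap Y$ is counted in (13). This piece then contributes
$$\gtrsim\mu(B\cap Y)\,\varpi(B)/R_1\ge\mu(B\cap Y)\,\delta^{1+3\kappa}.$$
Removing pieces until half of the mass is exhausted proves (13).

Let $\tilde\mu$ be the zoom of $B\cap Y$. Consider a long box with original data $\rho',h',a',b'$ and width $W'\ge\max\{\rho'h',\delta\}$. Enlarge its radius and axes, if needed, until $\rho'b'\ge\delta$. Maximality shows that its $\tilde\mu$-mass is
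$$\lesssim\frac{W'\max\{\rho'a',\delta\}^{2\kappa}\max\{\rho'b',\delta\}^{\kappa}}{\varpi(B)}. \tag{14}$$

We first verify Lemma 4.5 for $\tilde\mu$, with
$$(\alpha,\beta)=(3\kappa,\kappa),\qquad H=1,\qquad\mathcal D=\{\rho T^T\zeta:|\zeta|\le1/\delta\}.$$
For a sector, put $Q=\max\{1,R/R_0\}$ and $L=Q^\kappa$. Every $\lambda\in\Theta$ satisfies $R\lambda=\rho T^T\zeta$ with $|\zeta|=O(1/\delta)$.

For (a), we need $W=\nu/(R\phi)\gtrsim1/R_1$. This is clear if $R=O(R_1)$. Otherwise the last relation gives $\rho a|\zeta_2|\gtrsim R$. Hence $\nu\gtrsim t/a=R_0/R_1$, and $W\gtrsim\nu/R_0\gtrsim1/R_1$. Now (14) bounds the mass in (a) by $\lesssim WR^{-3\kappa}Q^\kappa$.

For (b), take a box $B'$ as specified there, with semi-axes $a',b'$ in zoomed coordinates. We have
$$|T\lambda^\perp|=ab\,|(T^T)^{-1}\lambda|=O(a/Q),\qquad b'/a'=O(1/Q).$$
So its original ellipse has major semi-axis $O(aa'/Q)$. Its original minor semi-axis is therefore $\gtrsim bb'Q\ge\delta/\rho$. By (14),
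$$\tilde\mu(B')\lesssim h'(a'/Q)^\kappa(a'b')^\kappa\le L^{-1}\omega(B'),$$
where the last step uses $\kappa\ge2$.

We distinguish three cases.

*Case 1: $R_0\ge\delta^{-\ell}$ for some $\ell>0$.* By (14) and $\kappa\ge2$, the zoom is $(3\kappa,\kappa)$-spread down to $\delta^\ell$. Proposition 5.1 gives $I_{\tilde\mu}(\delta^\ell,\delta^\ell)\gtrsim\delta^\ell$.

Take $S=\delta(\rho T)^{-1}$, which has norm $1/R_0\le\delta^\ell$. Then $F(v)\gtrsim1$ for some $|v|=O(\delta^\ell)$. Lemma 4.5 gives $F(0)\gtrsim1$.

The map $\rho T$ preserves the ray $\{0\}\times(-\infty,0]$ and multiplies first coordinates by $\rho h$. Hence a fraction $\gtrsim1/R_1$ of the pairs has $|u_1|\le\Lambda\delta$ and $u_2\le\Lambda\delta$ in the original coordinates.

*Case 2: $R_0\lesssim1$ and $R_0/R_1\le\delta^\ell$ for some $\ell>0$.* If $h'\ge\delta^\ell$, then $T\operatorname{diag}(h',1)$ has norm at most $2ah'$. By (14), the flattening of $\tilde\mu$ is $(2\kappa,2\kappa)$-spread down to $\delta^\ell$. Proposition 5.1 and (3) give $I_{\tilde\mu}(\delta^\ell,3)\gtrsim\delta^\ell$.

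Take $S=R_0\delta(\rho T)^{-1}$. It has norm one, and its first row has norm at most $\delta^\ell$. So, with probability bounded below, $(SZ)_1=O(\delta^\ell)$ and $(SZ)_2\le-3$. Again $F(v)\gtrsim1$ for some $|v|=O(\delta^\ell)$. We conclude as in Case 1, with $R_0\delta$ in place of $\delta$.

*Case 3: $R_1\lesssim1$.* All pairs have $|u_1|\lesssim\delta$. If also $R_2\lesssim1$, then
$$u_2(P,P')+u_2(P',P)=O(\rho a),$$
so at least half of the pairs are counted.

Otherwise $R_1/R_2$ is at most a fixed positive power of $\delta$. Let $\lambda$ be parallel to $(s,t)$. When $w^2\ge R_1/R_2$, the zoomed sets in Lemma 4.2 lie in long boxes with radius $\rho w$, semi-axes $O(aw),O(h)$ and width $O(\rho h)$. By (14), they have mass $\lesssim w^{4\kappa}$. Since $4\kappa>n$, that lemma applies with $w=\delta^\ell$ for every small $\ell>0$. Thus a fraction $\gtrsim1$ of the pairs has $u_2\le0$.

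This proves (13). ∎

## 6 Convex Problems

Here $p\ge2$ is arbitrary. As in [15], $f:\mathbb R^n\to\mathbb R^p$ is $K$-convex if
$$\theta f(x)+(1-\theta)f(x')-f(\theta x+(1-\theta)x')\in K$$
for all $x,x'$ and $\theta\in[0,1]$.

**Theorem 6.1.** *Let $m=\min\{n,p-1\}$.*

*(i) If $\Omega$ is compact and convex and $f$ is $K$-convex, then $N(\Omega,f;\varepsilon)=O(\varepsilon^{-(n+m)/2})$, with a constant depending on the problem.*

*(ii) This order is attained by a $K$-convex quadratic objective on the unit ball.*

We use the covering theorem of Arya, da Fonseca and Mount [2] in the following form. Let $D\subseteq\mathbb R^{n+1}$ be a convex body with centroid at the origin. Then $D$ is covered by $O(\varepsilon^{-n/2})$ convex bodies, each of which lies in $(1+\varepsilon)D$ after dilation by two about its own centroid.

**Proof.** (i) Since $f$ is Lipschitz on bounded sets, a grid gives $O(\varepsilon^{-n})$. It remains to prove the bound $O(\varepsilon^{-(n+p-1)/2})$. We may assume that $\Omega$ has interior, by passing to its affine hull.

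Choose a basis $\lambda_1,\dots,\lambda_p$ of functionals that are nonnegative on $K$. Put $g_i=\lambda_i^Tf$ and $g=|x|^2+\sum_ig_i$. Apply the covering theorem, after translation, to
$$D=\{(x,s):x\in\Omega,\ g(x)\le s\le\max_\Omega g+1\}.$$
Each covering body contains a parallelepiped centred at its centroid, and lies in a constant dilate of it. Hence the graph of $g$ over $\Omega$ is covered by $O(\varepsilon^{-n/2})$ sets $(x_0,g(x_0))+V$. Here $V$ is a symmetric parallelepiped, and each set lies within $O(\varepsilon)$ of $D$.

For $(v,s)\in V$, we have $g(x_0\pm v)\le g(x_0)\pm s+O(\varepsilon)$. Adding these inequalities gives
$$2|v|^2+\sum_i\big(g_i(x_0+v)+g_i(x_0-v)-2g_i(x_0)\big)=O(\varepsilon).$$
All terms are nonnegative. Thus $|v|=O(\sqrt\varepsilon)$. Using subgradients at $x_0$, we also find a linear map $L_C$ such that
$$f_C(x_0+v)=f_C(x_0)+L_C(v,s)+O(\varepsilon)\quad\text{on }V.$$

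Fix $e\in\operatorname{int}K$ and $w\in V$. Maximize $\tau$ subject to $w'\in V$ and $L_Cw'=L_Cw-\tau e$. At an optimal vertex, $\tau\ge0$ and $w'$ lies on a face of $V$ of dimension at most $p-1$.

It therefore suffices to take $\varepsilon$-nets in the projections of these faces to $\mathbb R^n$, translate them by $x_0$, and move their points into $\Omega$. This uses $O(\varepsilon^{-(p-1)/2})$ points for each $V$, independently of $C$.

(ii) Normalize $\lambda_i^Te=1$, and take $f(x)=c|x|^2e$ with $c>0$ small. Choose $v_1,\dots,v_p\in\mathbb R^n$ with sum zero and an $m$-dimensional span. For $x$ in the unit ball, define $C$ by $\lambda_i^TC=c(v_i-2x)^T$. Then $\|C\|<r$.

A point $x'$ representing $x$ must satisfy
$$|x'-x|^2+v_i^T(x'-x)\le O(\varepsilon),\qquad i=1,\dots,p.$$
Hence $|x'-x|=O(\sqrt\varepsilon)$ and $|v_i^T(x'-x)|=O(\varepsilon)$. Each $x'$ thus serves a set of points $x$ of volume $O(\varepsilon^{(n+m)/2})$. ∎

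## 7 Conclusions

We determined how many solutions must be prepared to approximate the efficient frontier under all small linear perturbations. For bounded bi-objective problems with at least eight variables, the worst-case exponent is $1+3n/4$. For convex problems it is $(n+1)/2$.

The restriction $n\ge8$ enters only through the inequality $\kappa\ge2$ in the proof of Theorem 3.2. We have not proved the matching upper bound for $n\le7$, and we have not treated nonconvex problems with three or more objectives. The argument gives no rate for the $o(1)$ term in the exponent.

## References

1. Agarwal, P.K., Har-Peled, S., Varadarajan, K.R.: Approximating extent measures of points. J. ACM 51, 606–635 (2004)
2. Arya, S., da Fonseca, G.D., Mount, D.M.: Economical convex coverings and applications. SIAM J. Comput. 53 (2024)
3. Bronshtein, E.M., Ivanov, L.D.: The approximation of convex sets by polyhedra. Siberian Math. J. 16, 852–853 (1975)
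4. Buchheim, C., Kurtz, J.: Min–max–min robust combinatorial optimization. Math. Program. 163, 1–23 (2017)
5. Cohen, A., Pohoata, C., Zakharov, D.: Lower bounds for incidences. arXiv:2409.07658
6. Crema, A.: Disjunctive programming for bi-objective combinatorial optimization problems with integer data and box uncertainty. arXiv:2611.37017
7. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 227–236 (1974)
8. Georgiev, P.G., Luc, D.T., Pardalos, P.: Robust aspects of solutions in deterministic multiple objective linear programming. European J. Oper. Res. 229, 29–36 (2013)
9. Guth, L., Solomon, N., Wang, H.: Incidence estimates for well spaced tubes. Geom. Funct. Anal. 29, 1844–1863 (2019)
10. Ide, J., Schöbel, A.: Robustness for uncertain multi-objective optimization: a survey and analysis of different concepts. OR Spectrum 38, 235–271 (2016)
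11. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346 (1962)
12. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. Proc. 41st FOCS, 86–92 (2000)
13. Pohoata, C.: The sharp exponent for the minimal distance problem. arXiv:2607.20422
14. Rahimi, M., Soleimani-damaneh, M.: Robustness in deterministic vector optimization. J. Optim. Theory Appl. 179, 137–162 (2018)
15. Rahimi, M., Soleimani-damaneh, M.: Characterization of the norm-based robust solutions in vector optimization. arXiv:1906.06656
16. Wolff, T.: An improved bound for Kakeya type maximal functions. Rev. Mat. Iberoamericana 11, 651–674 (1995)
17. Zamani, M., Soleimani-damaneh, M., Kabgani, A.: Robustness in nonsmooth nonlinear multi-objective programming. European J. Oper. Res. 247, 370–378 (2015)
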